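\documentclass{amsproc}
\usepackage{amssymb}
\usepackage{amsfonts}

\DeclareMathOperator{\modu}{mod}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Part}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gnp}{G(n,p)}
\newcommand{\calg}{c_{\mathrm{alg}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The modularity of $G(n,p)$]{The modularity of $\mathbf{G(n,p)}$: the constant $\mathbf{0.97\pm0.01}$ and the threshold for stable algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

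\begin{abstract}
Modularity measures how well a graph splits into communities, and its value on the binomial random graph $\Gnp$ is the basic benchmark for a clustering. In 2006 Reichardt and Bornholdt predicted, by non-rigorous spin glass methods, that this value is about $0.97\sqrt{(1-p)/(np)}$. For large average degree the bounds of Rybarczyk and Sulkowska give the constants $0.76$ and $2.43$. We prove that with high probability the constant lies between $0.96$ and $0.98$ whenever $np(1-p)$ is sufficiently large. For large constant average degree we give a linear time algorithm which returns five communities and attains at least $98\%$ of the maximum modularity. We also determine, in the limit of large constant degree, the exact constant attainable by algorithms that use boundedly many communities, are stable under noise, and have concentrated overlaps. It is the value of an optimization problem for martingales.
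\end{abstract}

\maketitle

\section{Introduction}

Newman and Girvan \cite{NG} proposed to score a partition of a graph by comparing the number of edges inside its parts with the number expected from the degrees alone. The best score is called the \emph{modularity} of the graph. Popular clustering methods, such as the Louvain \cite{Louvain} and Leiden \cite{Leiden} algorithms, are heuristics for maximizing it. Anyone using them faces two questions. What score can be reached in a graph that has no communities at all? And how much of it can an efficient algorithm find?

We study both questions for the binomial random graph $\Gnp$. Reichardt and Bornholdt \cite{RB} assumed that the optimal parts have equal sizes and used the replica computation of Kanter and Sompolinsky \cite{KS}. They arrived at five parts and the value $0.97\sqrt{(1-p)/(np)}$. McDiarmid and Skerman \cite{MS} proved that the order $1/\sqrt{np}$ is correct, and Rybarczyk and Sulkowska \cite{RS} obtained explicit constants, which for large degree are $0.76$ from below and $2.43$ from above. Other random models are covered in the survey \cite{MSsurvey}. As for algorithms, in the worst case modularity is NP-hard to approximate within any constant factor \cite{DLT}. Local search on graphs with planted communities is analyzed in \cite{OGP,CKMS}.

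In this paper we confirm the constant of Reichardt and Bornholdt up to $\pm0.01$, with no assumption on the number or the sizes of the parts. The lower bound comes from a local algorithm, which is therefore within $2\%$ of the optimum on random graphs of large constant degree. We then identify exactly how far stable algorithms can go in that regime.

Section~\ref{Sec:results} contains the definitions, the earlier results, and our theorems. In Section~\ref{Sec:reduction} we reduce the problem to a Gaussian model, and in Section~\ref{Sec:upper} we bound that model from above. Sections~\ref{Sec:alg} and~\ref{Sec:five} construct the algorithms, and Section~\ref{Sec:hard} shows that no stable algorithm does better. Two numerical lemmas are proved in the Appendix.

\section{Notation and statement of results}\label{Sec:results}

Let $[n]=\{1,\dots,n\}$. In $\Gnp$ every pair from $[n]$ is an edge independently with probability $p=p(n)$. We put
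\[
d=np,\qquad D=np(1-p).
\]
An event holds with high probability (whp) if its probability tends to $1$ as $n\to\infty$. For a vertex set $S$ we write $e(S)$ for the number of edges inside $S$ and $\vol(S)$ for the sum of the degrees of its vertices.

By $\phi$ and $\Phi$ we denote the standard normal density and distribution function. The standard basis of $\R^k$ is $e_1,\dots,e_k$, the all-ones vector is $\one$, and $\Pi$ is the orthogonal projection onto $\one^\perp$. Matrices carry the Frobenius norm and inner product, $C^+$ is the pseudoinverse of $C$, and $C\preceq C'$ means that $C'-C$ is positive semidefinite. We identify a colouring $\chi:[n]\to[k]$ with the partition into its colour classes.

\begin{definition}[Modularity, \cite{NG}]
For a graph $G$ with $e(G)\ge1$ edges and a partition $\Part$ of its vertices let
\[
\modu_\Part(G)=\sum_{S\in\Part}\left(\frac{e(S)}{e(G)}-\frac{\vol(S)^2}{4e(G)^2}\right),\qquad \modu(G)=\max_\Part\modu_\Part(G).
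\]
Both quantities are $0$ if $G$ has no edges.
\end{definition}

By \cite{MS}, whp $\modu(\Gnp)$ has order $1/\sqrt d$ whenever $d\ge1$ and $p\le0.99$. The following explicit bounds are our starting point.

\begin{theorem}[\cite{RS}]
If $d\to\infty$ and $d=o(n)$, then whp $\modu(\Gnp)\le2.43/\sqrt d$. If $d$ is a sufficiently large constant, then whp $\modu(\Gnp)\ge0.76/\sqrt d$.
\end{theorem}

The upper bound is proved by estimating each part separately, in proportion to its size. The lower bound is the score of a minimum bisection, known from the work of Dembo, Montanari, and Sen \cite{DMS}. Our first theorem nearly closes the gap, and it covers dense graphs as well.

\begin{theorem}\label{Thm:Main}
There is a constant $D_0$ such that if $np(1-p)\ge D_0$ for all large $n$, then whp
\[
0.96\sqrt{\frac{1-p}{np}}\le\modu(\Gnp)\le0.98\sqrt{\frac{1-p}{np}}.
\]
\end{theorem}

For a fixed number of parts of prescribed sizes, cut problems on random graphs of large degree reduce to the Potts spin glass (Sen \cite{Sen}), whose free energy is given by a variational formula (Panchenko \cite{Pan}). Our task is to obtain numbers, uniformly over all size vectors. For the upper bound we turn a one-step version of Guerra's bound \cite{Guerra} into a sum over the parts, and then finish part by part as in \cite{RS}.

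The lower bound is algorithmic. A \emph{local algorithm} gives independent random labels to the vertices and colours each vertex according to its labelled neighbourhood of a fixed radius. It may depend on $d$. In running times, evaluating a fixed function of boundedly many real variables counts as one step.

\begin{theorem}\label{Thm:Five}
There is a local algorithm with running time $O(n+e(G))$ such that, for every sufficiently large constant $d$, on $G=G(n,d/n)$ it returns a colouring $\chi:[n]\to[5]$ which whp satisfies
\[
\modu_\chi(G)\ge\frac{0.9605}{\sqrt d}\ge0.98\,\modu(G).
\]
\end{theorem}

Next, we turn to the limits of such algorithms. Let $G=G(n,d/n)$, and let $G_\eps$ arise from $G$ by resampling each pair independently with probability $\eps$.

\begin{definition}[Stable algorithm]
Fix $k$ and consider a randomized algorithm which, for all $n$ and $d$, colours the vertices with colours from $[k]$. Run it on $G$ and on $G_\eps$ with the same internal randomness. Let $R_\eps$ be the $k\times k$ matrix whose entry $(a,b)$ is the fraction of vertices coloured $a$ in the first run and $b$ in the second. The algorithm is \emph{stable} if
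\begin{itemize}
\item[(S1)] for all fixed $d$ and $\eps\in[0,1]$, $R_\eps-\E R_\eps\to0$ in probability;
\item[(S2)] $\lim_{\eps\to0}\liminf_{d\to\infty}\liminf_{n\to\infty}\E\tr R_\eps=1$.
\end{itemize}
\end{definition}

No bound on the running time is imposed. Condition (S1) is a weak form of the overlap concentration of Huang and Sellke \cite{HS}. Condition (S2) says that resampling a small fraction of the graph moves a small fraction of the vertices. The threshold is described by an optimization problem which involves no graph.

\begin{definition}[Scheme]
A \emph{$k$-colour scheme} consists of $\sigma$-fields $\F_0\subseteq\dots\subseteq\F_L$, a random colour $\chi\in[k]$, and centred Gaussian vectors $Z_1,\dots,Z_L\in\R^k$ with covariances $C_1,\dots,C_L$, all on one probability space. With $X=e_\chi-\E e_\chi$, we require for every $j\in[L]$ that $Z_j$ is $\F_j$-measurable and independent of $\F_{j-1}$, and that
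\begin{equation}\label{Eq:scheme}
C_1+\dots+C_j\preceq\Cov\bigl(\E[X\mid\F_{j-1}]\bigr).
\end{equation}
The \emph{value} of the scheme is $2\E\ip{X}{Z_1+\dots+Z_L}$. By $\calg$ we denote the supremum of the values of all schemes, over all $k$ and $L$.
\end{definition}

Here $\chi$ plays the role of the community of a typical vertex, and $Z_j$ is the sum of the messages it receives in round $j$. Inequality \eqref{Eq:scheme} says that vertices cannot tell more about their colours than they already know.

\begin{theorem}\label{Thm:Threshold}
Let $G=G(n,d/n)$ with $d$ constant.
\begin{itemize}
\item[(i)] For every $k$-colour scheme of value $c$ and every $\eta>0$ there is a stable local algorithm with $k$ colours and running time $O(n+e(G))$ whose output, for all sufficiently large $d$, whp satisfies $\sqrt d\,\modu_\chi(G)\ge c-\eta$.
\item[(ii)] The output of every stable algorithm satisfies
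\[
\limsup_{d\to\infty}\limsup_{n\to\infty}\sqrt d\;\E\modu_\chi(G)\le\calg.
\]
\end{itemize}
\end{theorem}

Thus $\calg$ is the exact threshold for stable algorithms. By Theorem~\ref{Thm:Main} and the scheme of Section~\ref{Sec:five}, $0.9607\le\calg\le0.98$.

Building a solution from orthogonal increments is an idea of Subag \cite{Subag} and Montanari \cite{Mon}. El Alaoui, Montanari, and Sellke expressed its performance through stochastic control \cite{EMS1} and applied it to bisections of locally treelike regular graphs \cite{EMS2}. Part (i) is a many-colour counterpart of their algorithm. For spin glasses with scalar spins, Huang and Sellke \cite{HS} proved matching hardness using the branching overlap gap property. Our proof of (ii) is different: it extracts a scheme directly from the algorithm.

\begin{remark}
We do not decide whether stable algorithms reach the maximum modularity asymptotically. Our bounds show only that the two constants differ by less than $0.02$. We also make no claim that the Louvain or Leiden algorithm is stable.
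\end{remark}

\section{Modularity as a quadratic form -- proof of Theorem \ref{Thm:Main}}\label{Sec:reduction}

Assume throughout that $D\ge1$. Let $A$ be the adjacency matrix of $G=\Gnp$. Put $W_{uv}=(A_{uv}-p)/\sqrt D$ for $u\ne v$ and $W_{vv}=0$, so that the off-diagonal entries have mean $0$ and variance $1/n$. For probability vectors $x_1,\dots,x_n\in\R^k$ with average $\bar x$ define
\[
H(x)=\frac1n\sum_{u,v}W_{uv}\ip{x_u-\bar x}{x_v-\bar x}.
\]
For a colouring let $H(\chi)$ be the value at $x_v=e_{\chi(v)}$. Let $H_k^*$ be the maximum of $H(\chi)$ over all $\chi:[n]\to[k]$.

\begin{fact}\label{Fact:linear}
Whp, uniformly over all colourings,
\[
\sqrt{\frac d{1-p}}\,\modu_\chi(G)=(1+o(1))\bigl(H(\chi)+\theta_\chi\bigr),\qquad|\theta_\chi|\le\frac3{\sqrt D}.
\]
Moreover, for every $k$ some $\chi:[n]\to[k]$ has $\modu_\chi(G)\ge(1-1/k)\modu(G)$.
\end{fact}

\begin{proof}
Let $B=A-A\one\one^TA/(2e(G))$, and for a part $S$ let $f_S=\one_S-(|S|/n)\one$. Since $B\one=0$ and $f_S\perp\one$,
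\[
2e(G)\modu_\chi(G)=\sum_Sf_S^TBf_S=n\sqrt D\,H(\chi)-p\sum_S|f_S|^2-\frac D{2e(G)}\sum_S(f_S^TW\one)^2 .
\]
We have $\sum_S|f_S|^2\le n$. The variable $|W\one|^2$ has mean at most $n$ and variance $O(n)$, so whp it is at most $3n/2$. Also whp $2e(G)=(1+o(1))nd$. By the Cauchy--Schwarz inequality the last two terms then total at most $3n$, which gives the first claim.

The second claim is due to Dinh and Thai \cite{DT}. Give the parts of an optimal partition independent uniform colours. Since $\one^TB\one=0$, the expected score is $(1-1/k)\modu(G)$.
\end{proof}

Let $\Gamma_k(n)$ be the expectation of $H_k^*$ when the entries $W_{uv}=W_{vu}$, $u<v$, are replaced by independent $N(0,1/n)$ variables. The next fact is the usual Lindeberg argument; compare \cite{Chat,DMS,Sen}.

\begin{fact}\label{Fact:univ}
For every $k$ there is $b_k$ such that whp $|H_k^*-\Gamma_k(n)|\le b_kD^{-1/6}$.
\end{fact}

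\begin{proof}
The function $(\beta n)^{-1}\ln\sum_\chi e^{\beta nH(\chi)}$ is within $(\ln k)/\beta$ of $H_k^*$, and its third derivative in each entry is $O(\beta^2/n)$. In the two models the entries have the same first two moments, and third absolute moments at most $1/(n\sqrt D)$. Replacing them one at a time gives $|\E H_k^*-\Gamma_k(n)|=O(\beta^2/\sqrt D+(\ln k)/\beta)$. Take $\beta=D^{1/6}$. Finally, $H_k^*$ is $(4/n)$-Lipschitz in each entry, so $\Var H_k^*=O(1/n)$ by the Efron--Stein inequality.
\end{proof}

The following bound is proved in Section~\ref{Sec:upper}.

\begin{lemma}\label{Lem:Gauss}
For every $k$ we have $\limsup_{n\to\infty}\Gamma_k(n)\le0.97975$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
For $k=10^4$ we have $0.97975/(1-1/k)<0.98$. The upper bound thus follows from Facts~\ref{Fact:linear} and~\ref{Fact:univ} and Lemma~\ref{Lem:Gauss}, once $D_0$ is large.

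For the lower bound we use the first inequality of Theorem~\ref{Thm:Five}, whose proof does not depend on this section. Applying it together with Facts~\ref{Fact:linear} and~\ref{Fact:univ} for arbitrarily large constant $d$, we get $\liminf_n\Gamma_5(n)\ge0.9605$. The same two facts, now for general $p$, finish the proof.
\end{proof}

\section{Upper bound in the Gaussian model -- proof of Lemma \ref{Lem:Gauss}}\label{Sec:upper}

We use Slepian's inequality \cite{LT} in the following form. If two centred Gaussian vectors have equal variances and $\E Y_iY_j\ge\E Y_i'Y_j'$ for all $i,j$, then $\E\max_i(Y_i+c_i)\le\E\max_i(Y_i'+c_i)$ for all constants $c_i$. We also need a standard multiplicative variant.

\begin{fact}\label{Fact:compare}
Let $U,V$ be centred Gaussian vectors with $\Var(U_a-U_b)\le\Var(V_a-V_b)$ for all $a,b$. Then for all constants $c_a$
\[
\E\max_ae^{U_a-\Var(U_a)/2+c_a}\le\E\max_ae^{V_a-\Var(V_a)/2+c_a}.
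\]
\end{fact}

\begin{proof}
For $\beta\ge1$ let $\psi(x)=(\sum_ae^{\beta x_a})^{1/\beta}$. Then $\sum_b\partial_{ab}\psi=\partial_a\psi$, and $\partial_{ab}\psi\le0$ for $a\ne b$. Interpolate the means and covariances of the exponents linearly, and let $\Delta=\Cov V-\Cov U$. The derivative of $\E\psi$ along the interpolation is
\[
\frac12\sum_{a,b}\Delta_{ab}\E\partial_{ab}\psi-\frac12\sum_a\Delta_{aa}\E\partial_a\psi=-\frac14\sum_{a,b}(\Delta_{aa}+\Delta_{bb}-2\Delta_{ab})\E\partial_{ab}\psi\ge0 .
\]
Now let $\beta\to\infty$.
\end{proof}

Put $\Lambda=-\ln\Phi$. Let $F(x)=1-e^{-x(x+1)/6}$ for $x\ge0$ and $F(x)=0$ for $x<0$. Define
\[
c_0=\int_{\R}e^x(1-F+F\ln F)\,dx,\qquad I(\sigma,\mu)=\int_0^\infty e^xF(x)\Lambda\Bigl(\frac{x-\mu}\sigma\Bigr)dx .
\]
The next technical lemma is proved in Appendix~\ref{App:upper}.

\begin{lemma}\label{Lem:num1}
We have $c_0\le3.31$. For every $\sigma\in(0,4]$ there is $\mu\in\R$ with
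\[
\frac{8I(\sigma,\mu)}{7\sigma^2}-\mu-\frac{\sigma^2}4-\frac{\sigma^4}{64}\le0.084 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lem:Gauss}]
Add independent $N(0,2/n)$ diagonal entries to the Gaussian matrix. This changes $\Gamma_k(n)$ by $o(1)$. Group the colourings by the vector $s=(s_a)$ of the relative sizes of their classes. There are at most $(n+1)^k$ groups. By Gaussian concentration it suffices to show that the expected maximum $\Gamma(s)$ of $H$ over one group is at most $0.97975$.

Fix $s$ and discard the empty colours. Write $z_v=e_{\chi(v)}-s$ and $Q=\operatorname{diag}(s)-ss^T$. For two colourings in the group let $R=\frac1n\sum_vz_vz_v'^{\,T}$. Then $R=Q$ if $\chi=\chi'$, and
\[
\Cov\bigl(nH(\chi),nH(\chi')\bigr)=2n\|R\|^2 .
\]

\textbf{Step 1: reduction to one vertex.} Let $(\xi_\alpha)$ be a Poisson process on $\R$ with intensity $2e^{-2x}dx$. By the mapping theorem, for i.i.d.\ marks $V_\alpha$,
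\begin{equation}\label{Eq:Poisson}
\E\max_\alpha(\xi_\alpha+V_\alpha)=\E\max_\alpha\xi_\alpha+\tfrac12\ln\E e^{2V_1}.
\end{equation}
Take independent $g_\alpha\sim N(0,1)$ and $Z_{v\alpha}\sim N(0,Q)$, and set
\[
Y(\chi,\alpha)=nH(\chi)+\sqrt{2n}\,\|Q\|g_\alpha,\qquad Y'(\chi,\alpha)=2\sum_v\ip{Z_{v\alpha}}{z_v}.
\]
The covariance of $Y$ exceeds that of $Y'$ by $2n\|R\|^2$ if $\alpha\ne\alpha'$, and by $2n\|R-Q\|^2$ if $\alpha=\alpha'$. In particular the variances agree. Apply Slepian's inequality given $(\xi_\alpha)$, first to finitely many $\alpha$ and then to all by monotone convergence. We get $\E\max(\xi_\alpha+Y)\le\E\max(\xi_\alpha+Y')$. For any numbers $h_a$,
\[
Y'(\chi,\alpha)\le\frac12\sum_v\max_a\bigl(4\ip{Z_{v\alpha}}{e_a-s}+h_a\bigr)-\frac n2\sum_as_ah_a .
\]
Let $U_a=4\ip{Z}{e_a-s}$ with $Z\sim N(0,Q)$. Using \eqref{Eq:Poisson} on both sides we obtain
\begin{equation}\label{Eq:1RSB}
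2\Gamma(s)\le\ln\E\max_ae^{U_a+h_a}-\sum_as_ah_a-4\|Q\|^2 .
\end{equation}

\textbf{Step 2: independent colours.} Let $\sigma_a=4\sqrt{s_a}$, and let $\mu_a$ be given by Lemma~\ref{Lem:num1} for $\sigma_a$. For $a\ne b$,
\[
\Var(U_a-U_b)=16\bigl(s_a+s_b-(s_a-s_b)^2\bigr)\le\sigma_a^2+\sigma_b^2 .
\]
So Fact~\ref{Fact:compare} applies with independent $V_a\sim N(0,\sigma_a^2)$. Choose $h_a=\mu_a+\sigma_a^2/2-\Var(U_a)/2$. We have $\sum_as_a\Var U_a=16\|Q\|^2$ and, by the Cauchy--Schwarz inequality,
\[
\|Q\|^2=\sum_as_a^2-2\sum_as_a^3+\Bigl(\sum_as_a^2\Bigr)^2\le\sum_a(s_a^2-s_a^3).
\]
Hence \eqref{Eq:1RSB} gives
\begin{equation}\label{Eq:indep}
2\Gamma(s)\le\ln\E\max_ae^{V_a+\mu_a}-\sum_as_a(\mu_a+4s_a+4s_a^2).
\end{equation}

\textbf{Step 3: a sum over the parts.} For $P\in(0,1]$ and $F\in[0,1]$ we have $1-P\le1-F+F\ln F-F\ln P$. Therefore
\[
\E\max_ae^{V_a+\mu_a}=\int_\R e^x\Bigl(1-\prod_a\Phi\Bigl(\frac{x-\mu_a}{\sigma_a}\Bigr)\Bigr)dx\le c_0+\sum_aI(\sigma_a,\mu_a).
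\]
Substitute this into \eqref{Eq:indep}, and use $\ln t\le\ln14-1+t/14$ and $s_a=\sigma_a^2/16$. We get
\[
2\Gamma(s)\le\ln14-1+\frac{c_0}{14}+\sum_as_a\Bigl(\frac{8I(\sigma_a,\mu_a)}{7\sigma_a^2}-\mu_a-\frac{\sigma_a^2}4-\frac{\sigma_a^4}{64}\Bigr).
\]
By Lemma~\ref{Lem:num1} this is at most $1.8755+0.084=2\cdot0.97975$.
\end{proof}

\section{From schemes to algorithms -- proof of Theorem \ref{Thm:Threshold}(i)}\label{Sec:alg}

Fix a scheme of value $c$. First we find the messages that a vertex should send.

\begin{lemma}\label{Lem:messages}
After adding independent randomness to $\F_0$, there are bounded centred random vectors $N_1,\dots,N_L$ such that $N_j$ is $\F_{j-1}$-measurable and
\[
\E N_jN_j^T=\E N_jX^T=C_j,\qquad\E N_iN_j^T=0\quad(i\ne j).
\]
\end{lemma}

\begin{proof}
Suppose that $N_1,\dots,N_{j-1}$ are defined. Put
\[
Y=\E[X\mid\F_{j-1}]-\sum_{i<j}N_i,\qquad K=\Cov\bigl(\E[X\mid\F_{j-1}]\bigr)-\sum_{i<j}C_i .
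\]
Then $\E YN_i^T=0$ for $i<j$, and $\E YY^T=\E YX^T=K$. By \eqref{Eq:scheme} we have $C_j\preceq K$, so $C_jK^+K=C_j$ and $C_jK^+C_j\preceq C_j$. Take $N_j=C_jK^+Y+Y'$, where $Y'$ is a new independent bounded centred vector with covariance $C_j-C_jK^+C_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Threshold}(i)]
Both $N=(N_j)$ and $Z=(Z_j)$ take values in the product $\mathcal V$ of the ranges of the $C_j$, and $Z$ is nondegenerate on $\mathcal V$. Sample $N_1,Z_1,\dots,N_L,Z_L,\chi$ in this order from their conditional laws. Each $Z_j$ is independent of its predecessors. So we may assume that
\[
N_j=f_j(U,Z_1,\dots,Z_{j-1}),\qquad e_\chi=f(U,Z),
\]
where $f_j$ and $f$ are bounded and measurable, and $U$ is uniform on $[0,1]$ and independent of $Z$.

\textbf{Smoothing.} Let $f_j^\delta$ and $f^\delta$ be the convolutions of these maps, in the $Z$ variables, with the Gaussian kernel of variance $\delta$ on $\mathcal V$. They have bounded first and second derivatives, and the values of $f^\delta$ are probability vectors. Define a centred Gaussian vector $\tilde Z\in\mathcal V$, independent of $U$, recursively: $(\tilde Z_i)_{i\le j}$ has the same covariance as $(\tilde N_i)_{i\le j}$, where $\tilde N_i$ is $f_i^\delta(U,\tilde Z_1,\dots,\tilde Z_{i-1})$ minus its mean. Let $\tilde x=f^\delta(U,\tilde Z)$, let $\nabla f^\delta$ be the Jacobian in $Z$, and set
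\[
c_\delta=2\tr\bigl(\E[\nabla f^\delta(U,\tilde Z)]\;\E[\tilde N\tilde x^T]\bigr).
\]
As $\delta\to0$, the smoothed maps converge boundedly and almost everywhere. By induction on $j$, the covariance of $(\tilde Z_i)_{i\le j}$ tends to that of $(Z_i)_{i\le j}$, and hence the laws converge in total variation. Gaussian integration by parts gives $\E\nabla f^\delta=\E[\tilde x\tilde Z^T](\Cov\tilde Z)^{-1}$ on $\mathcal V$. So, by Lemma~\ref{Lem:messages},
\[
c_\delta\longrightarrow2\sum_j\tr\bigl(\E[XZ_j^T]\,C_j^+C_j\bigr)=c .
\]
Fix $\delta$ with $c_\delta>c-\eta$.

\textbf{The algorithm.} Each vertex $u$ draws an independent copy $U_u$ of $U$. In round $j=1,\dots,L$ compute, for every directed edge,
\begin{align*}
N^j_{u\to v}&=f_j^\delta(U_u,Z^1_{u\to v},\dots,Z^{j-1}_{u\to v})-\beta_j,\\
Z^j_u&=d^{-1/2}\sum_{w\sim u}N^j_{w\to u},\qquad Z^j_{u\to v}=Z^j_u-d^{-1/2}N^j_{v\to u}.
\end{align*}
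The constants $\beta_j=\beta_j(d)$ are chosen successively so that $N^j_{u\to v}$ is centred when the graph on $u$'s side of the edge is a Galton--Watson tree with Poisson$(d)$ offspring. Finally put $x_u=f^\delta(U_u,Z_u)$ and split $[0,1]$ into consecutive intervals whose lengths are the coordinates of $x_u$. The colour of $u$ is the index of the interval containing a further independent uniform label. The algorithm is local and takes $O(n+e(G))$ steps.

\textbf{Its score.} We use the local convergence in probability of $G(n,d/n)$ to the Poisson tree \cite{vdH}. The neighbourhood of a random edge $uv$ converges to two independent trees joined by this edge. Consequently $\modu_\chi(G)$ converges in probability to
\[
\E\ip{x_u}{x_v}-|\E x_u|^2=\tr\Cov(x_u,x_v),
\]
computed on the joined trees. Let $x_{u\to v}=f^\delta(U_u,Z_{u\to v})$. By Taylor's formula,
\[
x_u=x_{u\to v}+d^{-1/2}\nabla f^\delta(U_u,Z_{u\to v})N_{v\to u}+O(1/d),
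\]
and symmetrically for $x_v$. Variables indexed by $u\to v$ are independent of those indexed by $v\to u$, and the messages are centred. Hence
\[
\sqrt d\,\tr\Cov(x_u,x_v)=2\tr\bigl(\E[\nabla f^\delta(U_u,Z_{u\to v})]\;\E[N_{v\to u}x_{v\to u}^T]\bigr)+O(d^{-1/2}).
\]
The vector $(Z^i_{u\to v})_{i\le j}$ is independent of $U_u$. It is $d^{-1/2}$ times a sum of Poisson$(d)$ independent copies of the bounded centred vector $(N^i_{u\to v})_{i\le j}$. By the central limit theorem and induction on $j$, $Z_{u\to v}$ converges in law to $\tilde Z$ as $d\to\infty$. So the right-hand side above tends to $c_\delta>c-\eta$.

\textbf{Stability.} The union of $G$ and $G_\eps$ converges locally in probability to a Poisson tree with three types of edges. Common edges have intensity $(1-\eps)d$, and the edges of only one of the graphs have intensity $\eps d$ for each graph. This gives (S1). Mark the second run by primes. For a common edge of the tree,
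\[
\E|Z^j_{u\to v}-Z'^{\,j}_{u\to v}|^2\le\E|N^j_{u\to v}-N'^{\,j}_{u\to v}|^2+2\eps\,\E|N^j_{u\to v}|^2,
\]
and the same bound holds for $Z_u^j-Z_u'^{\,j}$ at the root. The smoothed maps are Lipschitz, so by induction $\E|x_u-x_u'|^2=O(\eps)$ uniformly in $d$. The two colours of the root therefore differ with probability $O(\sqrt\eps)$, which gives (S2).
\end{proof}

\section{A scheme with five colours -- proof of Theorem \ref{Thm:Five}}\label{Sec:five}

Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\R^5$. Let $\chi$ be the index of the largest coordinate of $B_1$, and let $X=e_\chi-\one/5$. Put
\[
\rho(t)=\tfrac54\,\E\bigl|\E[X\mid B_t]\bigr|^2,\qquad\gamma=\E\ip X{B_1}.
\]
The function $\rho$ increases from $\rho(0)=0$ to $\rho(1)=1$, and $\gamma$ is the expected maximum of five independent standard normal variables. The next lemma is proved in Appendix~\ref{App:lower}.

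\begin{lemma}\label{Lem:num2}
We have $\displaystyle\frac{2\gamma}{\sqrt5}\int_0^1\sqrt{\rho'(t)}\,dt>0.9607$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Thm:Five}]
Let $\tau=1/(L+1)$ and $t_j=(j+1)\tau$ for $-1\le j\le L$. Let $\F_j=\sigma(B_t:t\le t_j)$ and
\[
Z_j=\sqrt{\frac{\rho(t_{j-1})-\rho(t_{j-2})}{5\tau}}\;\Pi(B_{t_j}-B_{t_{j-1}}),\qquad j\in[L].
\]
By symmetry $\Cov(\E[X\mid\F_{j-1}])=\rho(t_{j-1})\Pi/5$, so \eqref{Eq:scheme} holds with equality. Since $\E\ip X{B_t}=\gamma t$, the value of this scheme is
\[
\frac{2\gamma}{\sqrt5}\sum_{j=1}^L\sqrt{\tau\bigl(\rho(t_{j-1})-\rho(t_{j-2})\bigr)}\ge\frac{2\gamma}{\sqrt5}\int_0^{1-\tau}\sqrt{\rho'(t)}\,dt .
\]
By Lemma~\ref{Lem:num2} this exceeds $0.9607$ for large $L$. Theorem~\ref{Thm:Threshold}(i) now gives the first inequality. The second follows from the upper bound in Theorem~\ref{Thm:Main}, because $0.98^2<0.9605$.
\end{proof}

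\section{From algorithms to schemes -- proof of Theorem \ref{Thm:Threshold}(ii)}\label{Sec:hard}

For $x=(x_v)_{v\in[n]}$ write $\|x\|_n^2=\frac1n\sum_v|x_v|^2$. We begin with a continuity property of $H$, in the spirit of the edge count estimates of \cite{RS}.

\begin{fact}\label{Fact:cont}
Whp, for all sequences $x,y$ of $n$ probability vectors in $\R^k$,
\[
|H(x)-H(y)|=O_k\bigl(\|x-y\|_n^{1/2}+D^{-1/2}\bigr).
\]
\end{fact}

\begin{proof}
For $S,S'\subseteq[n]$ the variable $\one_S^TW\one_{S'}$ is a sum of independent centred terms bounded by $2/\sqrt D$, and its variance is at most $2|S|$. By Bernstein's inequality and a union bound over $4^n$ pairs, whp it is $O(\sqrt{n|S|}+n/\sqrt D)$ for all $S,S'$. Integrating over level sets and using Jensen's inequality, we get
\[
\frac1n|f^TWg|=O\Bigl(\Bigl(\frac1n\sum_v|f_v|\Bigr)^{1/2}+D^{-1/2}\Bigr)\qquad\text{for all }f,g\in[-2,2]^n.
\]
Apply this, colour by colour, to the difference and the sum of $x-\bar x$ and $y-\bar y$.
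\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Threshold}(ii)]
Let $x(G)=(e_{\chi(v)})_v$ be the output, and let $\omega$ be the internal randomness. For $\eps\in(0,1)$ put $y=\E[x(G_\eps)\mid G,\omega]$. Then $\E\|x-y\|_n^2\le2(1-\E\tr R_\eps)$. For fixed $d$ the variable $\sup|H|\le\frac2n\sum_{u,v}|W_{uv}|$ is bounded in $L^2$, so Facts~\ref{Fact:linear} and~\ref{Fact:cont} may be used inside expectations. By (S2) it is therefore enough to prove, for each fixed $\eps$, that
\[
\ell:=\limsup_{d\to\infty}\limsup_{n\to\infty}\E H(y)\le\calg .
\]

Let $z_v=y_v-\bar y$. Given $\omega$, expand $z$ in the orthonormal basis formed by the products $\prod_{e\in S}\xi_e$, where $\xi_{uv}=\sqrt n\,W_{uv}$ and $S$ is a set of pairs. Passing from $x$ to $y$ multiplies the coefficient of $S$ by $(1-\eps)^{|S|}$. Hence
\begin{equation}\label{Eq:influence}
\sum_S|S|\,\E\|\hat z(S)\|_n^2\le K:=1/\eps .
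\end{equation}
A superscript $(v)$ will denote averaging over the status of all pairs containing $v$. By \eqref{Eq:influence},
\begin{equation}\label{Eq:cavity}
\sum_v\E\|z-z^{(v)}\|_n^2\le2K .
\end{equation}

\textbf{Step 1: the contribution of one vertex.} For a pair $e$ write $z=a^e+\xi_eb^e$, where $a^e$ and $b^e$ do not depend on $\xi_e$. With $\kappa=\E\xi_e^3$,
\[
\E H(y)=n^{-3/2}\sum_{u\ne v}\E\bigl[2\ip{a_u^{uv}}{b_v^{uv}}+\kappa\ip{b_u^{uv}}{b_v^{uv}}\bigr].
\]
By \eqref{Eq:influence}, $\sum_{u\ne v}\E|b_v^{uv}|^2\le Kn$. Since $|\kappa|\le\sqrt{n/D}$, the terms with $\kappa$ contribute at most $K/\sqrt D$. By \eqref{Eq:cavity}, $\sum_{u\ne v}\E|a_u^{uv}-z_u^{(v)}|^2\le2Kn$, so replacing $a_u^{uv}$ by $z_u^{(v)}$ costs $O(K/\sqrt n)$. Also $\E\ip{z_u^{(v)}}{b_v^{uv}}=\E\,\xi_{uv}\ip{z_u^{(v)}}{z_v}$. From now on let $v$ be an independent uniformly random vertex. We have shown that
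\begin{equation}\label{Eq:energy}
\E H(y)=2\E\Bigl\langle z_v,\sum_uW_{uv}z_u^{(v)}\Bigr\rangle+O(K/\sqrt D).
\end{equation}

\textbf{Step 2: gradual exposure.} Fix an integer $L>kK$. Assign to each pair an independent uniform class from $[L]$. Let $\mathcal H_j$ be generated by $\omega$, $v$, all the classes, and the status of the pairs of class at most $j$. Put $m^j=\E[z\mid\mathcal H_j]$, so that $m^L=z$. Let $G^j$ arise from $G$ by resampling the pairs of class greater than $j$.

The matrix $\frac1n\sum_uy_u(G)y_u(G^j)^T$ is a conditional expectation of a matrix distributed as $R_{\eps'}$, where $1-\eps'=(1-\eps)^2j/L$. Its row sums form the vector $\bar y$. By (S1) and compactness we can thus choose a sequence of pairs $(n,d)$ with $d\to\infty$ and $d/n\to0$ along which $\E H(y)\to\ell$ and, in probability,
\[
\bar y\to s,\qquad\frac1n\sum_uz_u(G)z_u(G^j)^T\to Q_j\quad(0\le j\le L),
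\]
for deterministic $s$ and $Q_j$. All limits below are taken along this sequence. Taking conditional expectations we get, in probability,
\begin{equation}\label{Eq:Gram}
\frac1n\sum_um_u^i(m_u^j)^T\to Q_i\quad(i\le j),\qquad\frac1n\sum_um_u^j(G)\,m_u^j(G^{j-1})^T\to Q_{j-1}.
\end{equation}
The matrix $Q_j-Q_{j-1}$ is positive semidefinite and annihilates $\one$. Moreover $\E\|m^j\|_n^2=\sum_S(j/L)^{|S|}\E\|\hat z(S)\|_n^2$, so by \eqref{Eq:influence} its trace is at most $K/L$. Hence
\begin{equation}\label{Eq:small}
Q_j-Q_{j-1}\preceq(K/L)\Pi .
\end{equation}

\textbf{Step 3: Gaussian increments.} Let $\zeta_j=\sum_uW_{uv}m_u^{j,(v)}$, where the sum is over those $u$ for which $uv$ has class at most $j$. Then $\zeta_j$ is $\mathcal H_j$-measurable, $\zeta_0=0$, and $\zeta_L$ is the sum in \eqref{Eq:energy}. Let $\zeta_j'$ be $\zeta_j$ computed for $G^{j-1}$.

The bound \eqref{Eq:cavity} also holds for $m^j$. As $v$ is uniform, \eqref{Eq:Gram} remains true with $m^{j,(v)}$ in place of $m^j$. These vectors do not depend on the classes or the status of the pairs containing $v$. Condition on everything except these pairs. Then $(\zeta_{j-1},\zeta_j,\zeta_j')$ is a sum over $u$ of independent centred terms of size $O(D^{-1/2})$. By \eqref{Eq:Gram} the covariances of $\zeta_j$ and of $\zeta_j'$ tend to $\frac jLQ_j$. The covariance of $\zeta_{j-1}$ and all three cross-covariances tend to $\frac{j-1}LQ_{j-1}$. By the central limit theorem, $\zeta_j-\zeta_{j-1}$ and $\zeta_j'-\zeta_{j-1}$ converge jointly to two independent $N(0,C_j)$ vectors, where
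\[
C_j=\tfrac jLQ_j-\tfrac{j-1}LQ_{j-1}.
\]
These two increments are conditionally i.i.d.\ given $\mathcal H_{j-1}$. Expanding the square, we conclude that for every $\theta\in\R^k$
\begin{equation}\label{Eq:cf}
\E\Bigl|\E\bigl[e^{\mathrm i\ip\theta{\zeta_j-\zeta_{j-1}}}\bigm|\mathcal H_{j-1}\bigr]-e^{-\theta^TC_j\theta/2}\Bigr|^2\to0 .
\end{equation}

\textbf{Step 4: the scheme.} Pass to a subsequence along which $\bigl(y_v,(m_v^j)_j,(\zeta_j-\zeta_{j-1})_j\bigr)$ converges in law to some $\bigl(Y,(M_j)_j,(Z_j)_j\bigr)$. Given all these, draw $\chi$ from the distribution $Y$. Let $X=e_\chi-s$ and $\F_j=\sigma(M_0,\dots,M_j,Z_1,\dots,Z_j)$. Testing against bounded continuous functions shows that $\E[X\mid\F_j]=M_j$. In the same way \eqref{Eq:cf} shows that $Z_j\sim N(0,C_j)$ is independent of $\F_{j-1}$. The $\zeta_j$ are bounded in $L^2$, so \eqref{Eq:energy} and \eqref{Eq:Gram} give
\[
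\ell=2\E\ip X{Z_1+\dots+Z_L},\qquad C_1+\dots+C_j=\tfrac jLQ_j\preceq Q_j=\Cov M_j .
\]
This is \eqref{Eq:scheme} with $\F_j$ in place of $\F_{j-1}$.

To gain the missing round let $\delta=kK/L$. With probability $\delta$ replace $\chi$ by an independent uniform colour, and include both the coin and that colour in $\F_0$. By the law of total covariance and \eqref{Eq:small}, the right-hand side of \eqref{Eq:scheme} for the new colour is at least
\[
(1-\delta)Q_{j-1}+(\delta/k)\Pi\succeq(1-\delta)Q_j .
\]
So the new colour and the vectors $\sqrt{1-\delta}\,Z_j$ form a scheme. Its value is $(1-\delta)^{3/2}\ell$. Letting $L\to\infty$ we obtain $\ell\le\calg$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{Lem:num1}}\label{App:upper}

Let $u(x)=x(x+1)/6$ and $w(x)=e^x(1-e^{-u(x)})$. We need two facts. The first reduces the lemma to finitely many values of $\sigma$.

\begin{fact}\label{Fact:convex}
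With $I(0,0)=0$, the function $\sqrt{I(\sigma,\mu)}$ is jointly convex on $\{\sigma>0\}\cup\{(0,0)\}$.
\end{fact}

\begin{proof}
For $x\ge0$ we have $w''=e^x\bigl(1-e^{-u}((1-u')^2-\frac13)\bigr)$ and
\[
(1-u')^2-\tfrac13\le\tfrac23+u'^2=\tfrac{25}{36}+\tfrac23u\le e^u,
\]
so $w$ is convex there. Let $K(x)=\int_0^{\max(x,0)}w$. For $x>0$ we get $w(x)^2=2\int_0^xww'\le2w'(x)K(x)$. Hence $\sqrt K$ is convex on $\R$. By Fubini's theorem,
\[
I(\sigma,\mu)=\int_\R K(\mu+\sigma t)\frac{\phi(t)}{\Phi(t)}\,dt,
\]
and the claim follows from Minkowski's inequality.
\end{proof}

The second fact is a trapezoidal rule with an explicit error term.

\begin{fact}\label{Fact:quad}
Let $0<\sigma\le4$ and $z=-\mu/\sigma\ge-1/5$. Put $T=\frac\sigma2\sum_{j\ge1}w(j\sigma/2)\Lambda(z+j/2)$. Then
\[
I(\sigma,\mu)\le T+\frac{\sigma^2\Lambda(z)}{160}+4\cdot10^{-5}\bigl(1+e^{\sigma^2/6}\bigr)e^{\mu+\sigma^2/2}.
\]
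\end{fact}

\begin{proof}
Let $t\ge z$, $|y|\le1$, and $b=1-\Phi(t)$, so that $b<0.58$. Then $|1-\Phi(t+\mathrm iy)|\le e^{y^2/2}b<1$. Thus $\Lambda$ extends analytically, with $|\Lambda(t+\mathrm iy)|\le\sum_{j\ge1}e^{jy^2/2}b^j/j$. This sum is log-convex in $y^2$, and its ratios to $b$ and to $\Lambda(t)=\sum_jb^j/j$ increase with $b$. Evaluating at $y=1$ and $b=0.58$ gives
\[
|\Lambda(t+\mathrm iy)|\le5.4\,b,\qquad|\Lambda(t+\mathrm iy)|\le e^{4y^2/3}\Lambda(t).
\]
We have $I=\int_0^\infty f$, where $f(t)=\sigma w(\sigma t)\Lambda(z+t)$ and $f(0)=0$. Poisson summation gives $T=I+2\operatorname{Re}\sum_{l\ge1}\int_0^\infty f(t)e^{4\pi\mathrm ilt}dt$. Moving the contour to $0\to\mathrm i\to\mathrm i+\infty$ we obtain
\[
I\le T+\int_0^1\frac{2|f(\mathrm iy)|}{e^{4\pi y}-1}dy+\frac2{e^{4\pi}-1}\int_0^\infty|f(t+\mathrm i)|\,dt .
\]
Since $|w(x+\mathrm i\sigma)|\le e^x(1+e^{\sigma^2/6})$, the last integral is at most $5.4(1+e^{\sigma^2/6})e^{\mu+\sigma^2/2}$. This accounts for the last term of the claim. Next, for $0\le y\le1$,
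\[
|f(\mathrm iy)|\le\frac{\sigma^2\Lambda(z)}6\,y\sqrt{1+16y^2}\,e^{4y^2}\le\frac{\sigma^2\Lambda(z)}6\,y\cosh2\pi y .
\]
Indeed, by the product formula for $\cosh$ the function $\ln\bigl(\cosh(2\pi y)/\sqrt{1+16y^2}\bigr)$ is concave in $y^2$, and it exceeds $4$ at $y=1$. Finally,
\[
\int_0^\infty\frac{2y\cosh2\pi y}{e^{4\pi y}-1}dy=\frac{\pi^2-4}{16\pi^2}<\frac6{160}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:num1}]
Expanding in powers of $1-F$ gives $c_0=1+\sum_{j\ge2}E_j/(j(j-1))$, where
\[
E_j=\int_0^\infty e^{x-ju(x)}dx=\sqrt{\frac3j}\,\frac{\Phi(y_j)}{\phi(y_j)},\qquad y_j=\Bigl(1-\frac j6\Bigr)\sqrt{\frac3j}.
\]
The terms with $j\le8$ sum to less than $2.2549$. The sequence $\sqrt jE_j$ decreases, so the other terms sum to at most $\sqrt8E_8\int_0^{1/8}\sqrt t\,dt=E_8/12<0.0548$. Hence $c_0\le3.31$.

The third column of the table below lists the sums $T$, rounded up. The terms with $j>16$ do not affect the digits shown. By Fact~\ref{Fact:quad}, $\sqrt{I(\sigma,\mu)}\le J$ in every row.
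\[
\begin{array}{c|c|c|c|c}
\sigma&\mu&T&J&\max\Psi\le\\\hline
0&0&0&0&\\
0.2&0&0.002629&0.054&0.084\\
0.3&0&0.007179&0.088&0.077\\
0.5&0.1&0.04235&0.210&0.077\\
1&0.2&0.4123&0.647&0.080\\
1.5&0&1.3548&1.169&0.077\\
1.8&-0.27&2.1927&1.486&0.081\\
1.96&-0.49&2.6073&1.620&0.082\\
2.1&-0.63&3.2811&1.816&0.084\\
2.4&-1.2&4.0490&2.017&0.082\\
3&-2.4&7.184&2.690&0.057\\
4&-5.2&15.96&4.010&-0.19
\end{array}
\]
Extend $\mu$ and $J$ linearly between consecutive rows. By Fact~\ref{Fact:convex}, $I(\sigma,\mu(\sigma))\le J(\sigma)^2$ on $(0,4]$. So the expression in the lemma is at most
\[
\Psi(\sigma)=\frac87\Bigl(\frac{J(\sigma)}\sigma\Bigr)^2-\mu(\sigma)-\frac{\sigma^2}4-\frac{\sigma^4}{64}.
\]
On each of the eleven intervals write $J=\alpha\sigma-\beta$. Then
\[
\Psi''=\frac{16\beta(3\beta-2\alpha\sigma)}{7\sigma^4}-\frac12-\frac{3\sigma^2}{16}.
\]
The first term is nonpositive except on $[2.1,2.4]$, where it is below $0.2$. So $\Psi$ is concave on each interval and is bounded there by any of its tangent lines. The last column gives the resulting bound on the interval ending at the given row. All these bounds are at most $0.084$.
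\end{proof}

\section{Proof of Lemma \ref{Lem:num2}}\label{App:lower}

We bound $\rho'$ from below by its Taylor series, and we control it near $t=1$ by geometry. Let $A_j=\int_\R\phi^j\Phi^{5-j}$. The formulas for Gaussian orthant probabilities in dimensions at most three give
\begin{gather*}
A_2=\frac1{2\sqrt\pi}\Bigl(\frac18+\frac{3\arcsin(1/3)}{4\pi}\Bigr),\qquad A_3=\frac1{2\pi\sqrt3}\Bigl(\frac14+\frac{\arcsin(1/4)}{2\pi}\Bigr),\\
A_4=\frac1{4(2\pi)^{3/2}},\qquad A_5=\frac1{4\pi^2\sqrt5}.
\end{gather*}
For $A_{j,i}=\int x^i\phi^j\Phi^{5-j}$ and $i\ge1$, integration by parts gives
\begin{equation}\label{Eq:rec}
jA_{j,i}=(i-1)A_{j,i-2}+(5-j)A_{j+1,i-1}.
\end{equation}
In particular $\gamma=5A_{1,1}=20A_2>1.16296$.

\begin{fact}\label{Fact:Taylor}
For $0\le t<1$ we have $\rho'(t)\ge P(t)$, where
\[
P(t)=0.4226+0.3333t+0.1372t^2+0.2222t^3+0.1212t^4+0.1595t^5 .
\]
\end{fact}

\begin{proof}
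The vector $e_\chi$ is the gradient of the maximum function at $B_1$. So its Hermite coefficients are the derivatives at $h=0$ of the expected maximum of the coordinates of $B_1+h$. For a multi-index $\alpha$ of order at least $2$, this derivative equals $\pm\int\prod_a\Phi^{(\alpha_a)}$. By Mehler's formula,
\[
\rho'(t)=\frac54\sum_{r\ge2}\frac{\nu_r\,t^{r-2}}{(r-2)!},\qquad\nu_r=\sum_{|\alpha|=r}\frac{r!}{\alpha_1!\cdots\alpha_5!}\Bigl(\int_\R\prod_{a=1}^5\Phi^{(\alpha_a)}\Bigr)^2 .
\]
Reducing the integrals by \eqref{Eq:rec} we get
\begin{align*}
\nu_2&=100A_2^2>0.33811,\\
\nu_3&=375A_3^2>0.26667,\\
\nu_4&=55A_2^2-100A_2A_4+500A_4^2>0.2196,\\
\nu_5&=\tfrac{125}{12}(148A_3^2-20A_3A_5+25A_5^2)>1.0667,\\
\nu_6&=\tfrac{25}{36}(567A_2^2-990A_2A_4+9325A_4^2)>2.328,\\
\nu_7&=\tfrac{66500}3A_3^2-4375A_3A_5+\tfrac{109375}{16}A_5^2>15.318 .
\end{align*}
All the remaining terms of the series are nonnegative.
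\end{proof}

\begin{fact}\label{Fact:polygon}
The function $\sqrt{1-t^2}\,\rho'(t)$ is nondecreasing on $[0,1)$ and is at most $0.8202$.
\end{fact}

\begin{proof}
Take five independent standard Gaussian points in the plane. Then $\frac45\rho(\cos\theta)+\frac15$ is the probability that the same point is extreme in two fixed directions at angle $\theta$. By rotation invariance this probability is $\frac1{2\pi}\E\sum_i\max(\alpha_i-\theta,0)$, where $\alpha_i$ are the exterior angles of the convex hull. Differentiating,
\[
\rho'(\cos\theta)\sin\theta=\frac5{8\pi}\,\E\,|\{i:\alpha_i>\theta\}| .
\]
This is nonincreasing in $\theta$. By the formula of R\'enyi and Sulanke \cite{RenSul}, the expected number of vertices of the hull is $4\sqrt\pi\binom52\int\phi^2\Phi^3=40\sqrt\pi A_2$. So the function is at most $25A_2/\sqrt\pi<0.8202$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:num2}]
Put $a=0.61$, $b=0.8202$, and $t_*=\cos0.48$. Since $\sqrt{1-0.7^2}\,P(0.7)>a$, Facts~\ref{Fact:Taylor} and~\ref{Fact:polygon} show that $a\le\sqrt{1-t^2}\,\rho'(t)\le b$ on $[0.7,1)$. Define
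\[
r(t)=\begin{cases}P(t),&0\le t\le0.7,\\ a/\sqrt{1-t^2},&0.7<t\le t_*,\\ b/\sqrt{1-t^2},&t_*<t<1,\end{cases}
\qquad\lambda=\frac{\sqrt a+\sqrt b}{\sqrt{\sin0.48}}.
\]
For $t\le t_*$ we have $\rho'\ge r$ and $\sqrt{\rho'}+\sqrt r\le\lambda$. For $t>t_*$ both inequalities are reversed. In either case $\sqrt{\rho'}-\sqrt r\ge(\rho'-r)/\lambda$. Moreover,
\[
\int_0^1r=\int_0^{0.7}P+a\arccos0.7+0.48(b-a)<0.9999<\int_0^1\rho' .
\]
Consequently, with $\Theta(\theta)=\int_0^\theta\sqrt{\sin x}\,dx$,
\[
\int_0^1\sqrt{\rho'}\ge\int_0^1\sqrt r=\int_0^{0.7}\sqrt P+\sqrt a\,\Theta(\arccos0.7)+(\sqrt b-\sqrt a)\,\Theta(0.48).
\]
The polynomial $2PP''-P'^2$ has positive coefficients, so $\sqrt P$ is convex. The midpoint rule with seven equal intervals is then a lower bound, and it gives $\int_0^{0.7}\sqrt P>0.5352$. On $[0,1]$ we have $\sqrt{\sin x}\ge\sqrt x(1-x^2/12)$, so $\Theta(\theta)\ge\theta^{3/2}(\frac23-\frac{\theta^2}{42})$. Thus the other two terms exceed $0.3610$ and $0.0274$. Altogether
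\[
\frac{2\gamma}{\sqrt5}\int_0^1\sqrt{\rho'}>1.04018\cdot0.9236>0.9607 .\qedhere
\]
\end{proof}

\end{document}
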